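\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\setlist[itemize]{leftmargin=*}
\setlist[enumerate]{leftmargin=*,label=(\roman*)}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Mitigating Coalitions in Peer Review \\ under Small Probability Caps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jecmen et al.\ defend peer review against manipulation by assigning each reviewer to each paper with probability at most $q$. This cap gives no additional protection against a coalition: in an optimal solution, arbitrarily many colluders may all get their target papers together with probability $q$. We ask how much similarity must be given up so that every set of $t$ reviewer-paper pairs is assigned with probability at most $q^t$. We work with fixed loads, nonnegative similarities, no forbidden pairs, and many more than $1/q$ reviewers, and we let $q \to 0$. When the reviewer load and the paper load have a common value $b \neq 2$, we determine exactly the worst-case fraction $\alpha_b$ of the capped optimum that can be retained. Numerically $\alpha_1 \approx 0.786$ and $\alpha_3 \approx 0.947$. For all $b \geq 3$ the loss $1-\alpha_b$ lies between $1/(8b)$ and $1/(5b)$, whereas the standard contention resolution argument loses $\Theta(1/\sqrt{b})$. The impossibility result comes from a conference made of disjoint communities and holds for all loads. A sampling algorithm shows that, for equal loads other than $2$, no similarity matrix is asymptotically worse. For the remaining loads we give bounds on both sides that need not match.
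\end{abstract}

\section{Introduction}

Conferences assign reviewers to papers using bids and profiles that the reviewers themselves supply. A dishonest reviewer can therefore steer a deterministic assignment toward a chosen paper. Jecmen, Zhang, Liu, Shah, Conitzer and Fang~\cite{jecmen} proposed drawing the assignment from a lottery in which no reviewer-paper pair has probability above a cap $q$. They showed how to maximize expected similarity under this constraint. In this work, we study how far their guarantee can be strengthened from single pairs to sets of pairs. Two of their motivating problems call for such a strengthening.

\paragraph{(1) Collusion.} A quid-pro-quo deal needs two reviewer-paper pairs to be assigned together, and a collusion ring~\cite{littman} needs many. If the pairs were assigned independently, a deal involving $t$ of them would be completed with probability at most $q^t$. However, the load constraints couple the pairs. In Section~\ref{secproblem} we give an instance where every optimal lottery completes such a deal with probability $q$, however large $t$ is.

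\paragraph{(2) De-anonymization.} After similarities are released, a guess at one reviewer's identity is correct with probability at most $q$. In the same instance, $t$ guesses are all correct with probability $q$.

\medskip
Both problems are addressed by requiring that \emph{every} set of $t$ pairs, for every $t$, be assigned with probability at most $q^t$. This requirement does not ask the program chairs to name any suspects. We measure its price by the fraction of the optimum of~\cite{jecmen}, with the same cap $q$, that survives on the worst similarity matrix.

Throughout, the reviewer load $k$ and paper load $\ell$ are fixed, similarities are nonnegative, no pair is forbidden, and $q \to 0$. The positive results also need the number of reviewers to be a large multiple of $1/q$. Our contributions are as follows:
\begin{itemize}
\item {\bf Impossibility:} For all loads, there is an explicit constant $\alpha_{k,\ell}<1$ such that no lottery meeting the requirement retains more than a fraction $\alpha_{k,\ell}+o(1)$ on the community model simulated in~\cite{jecmen} (Section~\ref{secupper}). This holds regardless of computational resources.
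\item {\bf Tightness:} If $k=\ell\neq 2$, a fraction $\alpha_{k,\ell}-o(1)$ can be retained on every similarity matrix (Section~\ref{seclower}). The lottery can be sampled approximately in polynomial time. For other loads we obtain a guarantee that we do not claim is tight. Table~\ref{tab} lists some values.
\item {\bf Coalition size:} The price comes from sets of $\Theta(1/q)$ pairs. Such sets suffice for the impossibility result, while constraining only sets of $o(1/q)$ pairs is asymptotically free (Section~\ref{secsmall}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{cccc}
\toprule
Loads $(k,\ell)$ & Contention resolution & Achievable (Theorem~\ref{thmlower}) & Upper bound (Theorem~\ref{thmupper})\\
\midrule
$(1,1)$ & $0.632$ & $\mathbf{0.786}$ & $\mathbf{0.786}$\\
$(3,3)$ & $0.776$ & $\mathbf{0.947}$ & $\mathbf{0.947}$\\
$(6,6)$ & $0.839$ & $\mathbf{0.975}$ & $\mathbf{0.975}$\\
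$(2,2)$ & $0.729$ & $0.786$ & $0.917$\\
$(6,3)$ & $0.839$ & $0.947$ & $0.969$\\
\bottomrule
\end{tabular}
\caption{Worst-case fraction of similarity retained as $q\to0$. Bold entries are proved equal. The decimals are numerical evaluations of exact expressions and are not used in any proof.}\label{tab}
\end{table}

\section{Related Literature}

The randomized assignments of~\cite{jecmen} have been extended by Xu et al.~\cite{xu}, who spread the marginal probabilities with a concave objective, and by Cui et al.~\cite{cui}, who add soft penalties for coauthors and for two-cycles of bids. Other work excludes or penalizes short review cycles determined by known authorship~\cite{boehmer,leytonbrown}. These methods do not give a bound that decays with size for arbitrary sets of pairs. Jecmen et al.\ themselves consider two reviewers on one paper. They show that arbitrary caps on these joint probabilities make the problem NP-hard, and they solve a case given by a partition of the reviewers.

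Dependent rounding~\cite{gandhi} preserves marginals and gives product bounds for pairs that all share one reviewer or one paper. For arbitrary sets, the best guarantee that we can derive from earlier work is the following. Each paper independently selects $\ell$ reviewers by dependent rounding. Each reviewer then keeps at most $k$ papers, using an optimal contention resolution scheme for a uniform matroid~\cite{cvz,kashaev}. The resulting partial assignment obeys all product bounds and retains a fraction $1-e^{-k}k^k/k!$ of each marginal. This is the baseline in Table~\ref{tab}. Theorem~\ref{thmlower} improves on it for all equal loads, but the baseline holds for every $q$ and is better when $k$ is much larger than $\ell$. Contention resolution applied directly to matchings also gives product bounds. It must select from an independent sample, however, and its optimal constant for vanishing marginals is about $0.544$~\cite{nuti}. Aminian et al.~\cite{aminian} use monomer-dimer distributions for an online version.

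In combinatorics, distributions meeting our requirement are called \emph{$q$-spread}~\cite{talagrand,fknp}. Constructions there typically aim for the best spread up to a constant factor~\cite{kelly}, whereas our question concerns the constant itself.

We use several known ideas. Our count of matchings follows from Gurvits's permanent inequality~\cite{gurvits}, and bounds of this kind are due to Csikv\'ari~\cite{csikvari} and Lelarge~\cite{lelarge}. We analyze the monomer-dimer recursion~\cite{heilmann} by contraction, as in~\cite{bayati}. The estimate we obtain is a local analogue of Br\'egman's inequality~\cite{bregman}; see~\cite{davies} for related extremal properties of complete bipartite graphs. Our treatment of atypical vertices combines Maurey's sampling method~\cite{pisier} with a union bound over connected sets, in the spirit of~\cite{bilu}.

\section{Background and Problem Statements}\label{secproblem}

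An instance has $n$ reviewers, $d$ papers, and similarities $S_{rp}\geq0$, where $nk\geq d\ell$. A \emph{partial assignment} is a set $M$ of reviewer-paper pairs containing each reviewer at most $k$ times and each paper at most $\ell$ times. It is an \emph{assignment} if every paper appears exactly $\ell$ times. A \emph{fractional assignment} is a matrix $F\in[0,1]^{n\times d}$ with row sums at most $k$ and column sums equal to $\ell$. We write $(x)_s=x(x-1)\cdots(x-s+1)$ and use the convention $0\ln0=0$.

\begin{defn}[Coalition-Constrained Problem]
Let $q\in(0,1)$ and $J\in\{1,2,\dots,\infty\}$. A random assignment $M$ is \emph{$(q,J)$-safe} if
\[
\PP[T\subseteq M]\leq q^{|T|}\qquad\text{for every set $T$ of at most $J$ reviewer-paper pairs.}
\]
The goal is to maximize $\EE\big[\sum_{(r,p)\in M}S_{rp}\big]$ over $(q,J)$-safe assignments. We denote the optimum by $\OPT_J$, and set it to $0$ if there is no safe assignment.
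\end{defn}

The case $J=1$ is the Pairwise-Constrained Problem of~\cite{jecmen} with a uniform cap. As shown there, $\OPT_1$ is the maximum of $\sum_{r,p}S_{rp}F_{rp}$ over fractional assignments with entries at most $q$.

A standard regular graph shows that optimal solutions for $J=1$ can be far from safe. Take $k=\ell=1$ and $q=1/g$, and arrange $t\geq2$ groups in a cycle, each with $g\geq2$ reviewers and $g$ papers. Give similarity $1$ to all pairs within group $i$ except one pair $(r_i,p_i)$. Give similarity $1$ also to the links $(r_i,p_{i+1})$, and $0$ to all other pairs. The pairs of similarity $1$ form a $g$-regular graph. Hence every optimal lottery uses only these pairs, each with probability exactly $q$. Since each group has as many reviewers as papers, its incoming link is used exactly when its outgoing link is. All $t$ links are therefore assigned together with probability $q$.

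We now define the constants that appear in our results. For $\alpha\in(0,1]$ and $0\leq\sigma<\alpha/\max(k,\ell)$, let
\begin{equation}\label{eqf}
f_{k,\ell}(\alpha,\sigma)=\int_0^\sigma\ln\frac{(\alpha-kt)(\alpha-\ell t)}{(1-kt)(1-\ell t)(\alpha-t)}\,dt .
\end{equation}
Call $\alpha$ \emph{admissible} for $(k,\ell)$ if $f_{k,\ell}(\alpha,\sigma)\leq0$ for all such $\sigma$. Let $\alpha_{k,\ell}$ be the supremum of the admissible values, and write $\alpha_b=\alpha_{b,b}$. The following facts are proved in Appendix~\ref{appconst}.

\begin{lemma}\label{lemconst}
The admissible values form the interval $(0,\alpha_{k,\ell}]$. The constant $\alpha_{k,\ell}$ lies in $[3/4,1)$ and is nondecreasing in $k$ and $\ell$. For $b\geq3$, we have $e^{-1/(5b)}\leq\alpha_b\leq1-1/(8b)$.
\end{lemma}

\section{Impossibility in the Community Model}\label{secupper}

Let $g=\lceil1/q\rceil$. A \emph{community instance} consists of any number of disjoint communities, each with $\ell g$ reviewers and $kg$ papers. Similarities are $1$ within a community and $0$ otherwise. For $k=\ell$, this is the model of~\cite{fiez} used in the simulations of~\cite{jecmen}.

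\begin{thm}\label{thmupper}
Fix $k,\ell\geq1$ and $\eps>0$. For all sufficiently small $q$ and all $J\geq\min(k,\ell)\lceil1/q\rceil$, every community instance satisfies $\OPT_J\leq(\alpha_{k,\ell}+\eps)\OPT_1$.
\end{thm}

The idea is to count matchings, that is, sets of pairs with distinct reviewers and distinct papers. Safety limits the expected number of matchings of each size contained in the assignment. The next lemma, proved in Appendix~\ref{appcount}, shows that any assignment of high similarity contains many. Let $\phi(x)=-(1-x)\ln(1-x)$.

\begin{lemma}\label{lemcount}
Consider a partial assignment of $m$ pairs on $n_1$ reviewers and $n_2$ papers. Let $1\leq s<m/\max(k,\ell)$ be an integer and let $y=s/m$. The number $\mu_s$ of matchings of size $s$ that it contains satisfies
\[
\ln\mu_s\geq m\Big[-y\ln y-\phi(y)+\frac{\phi(ky)}{k}+\frac{\phi(\ell y)}{\ell}\Big]-\ln(e^2n_1n_2).
\]
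\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thmupper}]
Let $N=k\ell g$, so that a community has $n_1=N/k$ reviewers and $n_2=N/\ell$ papers. Putting probability $1/g$ on every internal pair shows that $\OPT_1$ equals $N$ per community.

Fix $\alpha\leq1$ with $\alpha_{k,\ell}<\alpha<\alpha_{k,\ell}+\eps$, and fix $\sigma$ with $f_{k,\ell}(\alpha,\sigma)>0$. Set $m=\lceil\alpha N\rceil$ and $s=\lfloor\sigma N\rfloor$. Then $s<m/\max(k,\ell)$ and $s\leq J$. Take a $(q,J)$-safe assignment $M$ and one community. Let $X$ count the matchings of size $s$ in $M$ that lie inside this community. As $q\to0$ we have $n_1n_2q/N\to1$, so safety and Stirling's formula give
\[
\EE X\leq\frac{(n_1)_s(n_2)_s}{s!}\,q^s
=\exp\Big(N\Big[\sigma-\sigma\ln\sigma+\int_0^\sigma\ln\big((1-kt)(1-\ell t)\big)dt\Big]+o(N)\Big).
\]
Suppose that $M$ has at least $m$ pairs inside the community, and apply Lemma~\ref{lemcount} to $m$ of them. Using $\frac{\alpha}{c}\phi(c\sigma/\alpha)=\sigma+\int_0^\sigma\ln(1-ct/\alpha)\,dt$ for $c\in\{1,k,\ell\}$, we obtain
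\[
X\geq\exp\Big(N\Big[\sigma-\sigma\ln\sigma+\int_0^\sigma\ln\frac{(\alpha-kt)(\alpha-\ell t)}{\alpha-t}\,dt\Big]-o(N)\Big).
\]
By Markov's inequality, this event has probability at most $\exp(-Nf_{k,\ell}(\alpha,\sigma)+o(N))=o(1)$. Each community therefore contributes expected similarity at most $(\alpha+o(1))N$, uniformly in the number of communities.
\end{proof}

\section{Randomized Assignment with Constraints on All Coalitions}\label{seclower}

In this section we construct a safe assignment for an arbitrary similarity matrix. The guarantee holds for each marginal separately, and the fractional assignment may use all of the reviewers' capacity.

\begin{thm}\label{thmlower}
Fix $k,\ell\geq1$ and $\eps>0$. Let $b=\min(k,\ell)$, except that $b=1$ if this minimum is $2$. There are $q_0,C>0$ such that the following holds whenever $q\leq q_0$ and $n\geq C/q$. For every fractional assignment $F$ with entries at most $q$, there is a $(q,\infty)$-safe assignment $M$ with
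\[
\PP[(r,p)\in M]\geq(\alpha_b-\eps)F_{rp}\qquad\text{for all }r,p.
\]
In particular, $\OPT_\infty\geq(\alpha_b-\eps)\OPT_1$. Counting operations on reals at unit cost, $M$ can be sampled to within total variation distance $\zeta$ in expected time $\mathrm{poly}(n,d,1/\zeta)$.
\end{thm}

Let $\rho_{k,\ell}(q)$ be the limit, as $n_0\to\infty$, of the infimum of $\OPT_\infty/\OPT_1$ over instances with $n\geq n_0$ and $\OPT_1>0$. Theorems~\ref{thmupper} and~\ref{thmlower} together give our main conclusion.

\begin{cor}
For every $b\neq2$, we have $\lim_{q\to0}\rho_{b,b}(q)=\alpha_b$.
\end{cor}

We first give some intuition. In a single community, we would activate exactly an $\alpha_b$ fraction of the reviewers and papers and give each of them a full load at random. Exactness matters: once a coalition is known to be active, the rest of its community is less likely to be. A general instance has no given communities in which to fix these counts. We instead activate independently and discard a few vertices. After that, every remaining coalition sees at most roughly the expected amount of activity in its surroundings.

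\subsection{Reducing to a Graph of Bounded Degree}

The first lemma, proved in Appendix~\ref{appcomplete}, lets us work with partial assignments and slightly inflated probabilities.

\begin{lemma}\label{lemcomplete}
For all $k,\ell$ and $\eps\in(0,1/3)$ there is $C\geq1$ such that the following holds when $n\geq C/q$. Suppose that a random partial assignment $M'$ satisfies $\PP[T\subseteq M']\leq(e^\eps q)^{|T|}$ for all $|T|\leq J$. Then $M'$ can be converted, in expected polynomial time, into a $(q,J)$-safe assignment in which every pair keeps at least a fraction $1-3\eps$ of its probability.
\end{lemma}

The second lemma is the core of the construction.

\begin{lemma}\label{lemcore}
Fix $b\neq2$ and $\eps>0$, and let $D$ be sufficiently large. Let $G=(V,E)$ be a bipartite graph in which every vertex $v$ has a capacity $c_v\in\{b,\dots,2b-1\}$ and degree at most $c_vD$. There is a random set $M'\subseteq E$, with at most $c_v$ edges at each $v$, such that
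\[
\PP[uv\in M']\geq\frac{\alpha_b-\eps}{D}\quad\text{for all }uv\in E,
\qquad
\PP[T\subseteq M']\leq\Big(\frac{e^\eps}{D}\Big)^{|T|}\quad\text{for all }T\subseteq E.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thmlower}]
Split each reviewer and each paper into vertices with capacities in $\{b,\dots,2b-1\}$ that sum to its load. Keep each pair $(r,p)$ independently with probability $F_{rp}/q$. Attach each kept pair to a vertex of $r$ and a vertex of $p$, chosen independently with probabilities proportional to capacity. The degree of $v$ is then a sum of independent indicators with mean at most $c_v/q$.

Set $D=(1+\eps)/q$, and delete all edges at vertices $v$ of degree above $c_vD$. By Chebyshev's inequality, a kept pair survives with probability at least $1-\eps$ when $q$ is small. Applying Lemma~\ref{lemcore} to the remaining graph gives a partial assignment $M'$ with
\[
\PP[T\subseteq M']\leq(e^\eps q)^{|T|},\qquad \PP[(r,p)\in M']\geq\frac{1-\eps}{1+\eps}(\alpha_b-\eps)F_{rp}.
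\]
Now apply Lemma~\ref{lemcomplete} and rescale $\eps$. The running time is analyzed in Appendix~\ref{appbad}.
\end{proof}

We prove Lemma~\ref{lemcore} in the next three subsections. There and in Appendices~\ref{appscalar} and~\ref{appbad}, we write $\alpha=\alpha_b$ and $\beta=1-\alpha$.

\subsection{Two Inequalities}

Consider a graph with edge weights $y_{ij}\geq0$ such that $m_i=1-\sum_jy_{ij}$ is positive for all $i$. Its \emph{monomer-dimer distribution} gives a matching $\Lambda$ probability proportional to
\begin{equation}\label{eqmd}
\prod_{ij\in\Lambda}y_{ij}\prod_{i\text{ not covered by }\Lambda}m_i .
\end{equation}
The following lemma is proved in Appendix~\ref{appmd}. It is important that the error in part (ii) depends on the size of $\Lambda_0$ and not on the size of the graph.

\begin{lemma}\label{lemmd}
Let $\delta\in(0,1)$. Suppose that $m_i\geq\delta$ and $y_{ij}\leq\delta^7/6$ for all $i,j$, and draw $\Lambda$ from~\eqref{eqmd}.
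\begin{enumerate}
\item A set of edges of total weight $w$ intersects $\Lambda$ with probability at least $(1-\delta-w/\delta^4)w$.
\item Let $\Lambda_0$ be a matching with vertex set $I$, and let $\tau_i=\sum_{j\in I}y_{ij}$. Then
\[
\PP[\Lambda_0\subseteq\Lambda]\leq\exp\Big(\delta|\Lambda_0|+\frac12\sum_i\tau_i+\frac12\sum_{i\notin I}\ln(1-\tau_i)\Big)\prod_{ij\in\Lambda_0}y_{ij}.
\]
\end{enumerate}
\end{lemma}

The second inequality is where the constant $\alpha_b$ enters. Fix a capacity $c\in\{b,\dots,2b-1\}$. For $s\in\{0,\dots,c\}$ and $\tau\in[0,1)$, and also for $\tau=1$ when $s=c$, define
\[
\omega_s(\tau)=\frac{c\tau+(c-s)\ln(1-\tau)}{2},
\qquad
h_s(\tau)=\Big(1-\frac s2\Big)\ln\alpha+\ln\frac{(c)_s}{c^s}+\omega_s(\tau).
\]
For all $\tau\geq0$, define
\[
\psi(\tau)=\frac1\beta\max\big\{0,\;h_1(\min\{\tau,1/c\})\big\}.
\]
Let $L=1/(2\beta)$ and $\theta=\ln(1/\alpha)$. We have $h_1(0)=-\theta/2$, and $h_1'(\tau)=\frac{1-c\tau}{2(1-\tau)}\in(0,\frac12]$ on $[0,1/c)$. Hence $\psi$ takes values in $[0,L]$, is $L$-Lipschitz, and vanishes on $[0,\theta]$. The next lemma is proved in Appendix~\ref{appscalar}.

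\begin{lemma}\label{lemscalar}
Let $b\neq2$. For all $\tau\in[0,1)$,
\begin{enumerate}
\item $h_s(\tau)\leq\beta\psi(\tau)$ for $1\leq s\leq c$, and
\item $\alpha e^{\omega_0(\tau)-\beta\psi(\tau)}+\beta e^{\alpha\psi(\tau)}\leq1$.
\end{enumerate}
\end{lemma}

We write $\omega^v_s$, $h^v_s$ and $\psi^v$ for these functions when $c=c_v$.

\subsection{The Sampling Algorithm}

Fix a small $\delta>0$ such that $a=\alpha+2\delta\leq1$, and take $D$ large in terms of $b$ and $\delta$. Let $(W_v)_{v\in V}$ be independent Bernoulli variables with mean $\alpha$, and let $\xi_v=W_v-\alpha$. A vertex $v$ is \emph{active} if $W_v=1$. It is \emph{overloaded} if $\sum_{u\sim v}\xi_u>\delta c_vD$, where $u\sim v$ denotes adjacency in $G$. A vertex $v$ that is not overloaded has at most $(\alpha+\delta)c_vD$ active neighbors.

A \emph{pattern} is an integer vector $s=(s_v)_{v\in V}$ with $0\leq s_v\leq c_v$. It represents the degree sequence of a coalition. Write $|s|=\sum_vs_v$, and define
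\[
\tau_v(s)=\sum_{u\sim v}\frac{s_u}{aDc_uc_v},
\qquad
\Gamma(s)=\sum_v\xi_v\,\psi^v\big(\sqrt D\,\tau_v(s)\big)-\delta\sqrt D\,|s| .
\]
A pattern is \emph{connected} if its support is connected in the graph that joins vertices having a common neighbor in $G$. A \emph{witness} is a connected pattern with $\Gamma(s)>0$. A vertex is \emph{bad} if it is overloaded, has an overloaded neighbor, or lies in the support of a witness. Otherwise it is \emph{good}. These notions depend only on $W$. The next lemma is proved in Appendix~\ref{appbad}.

\begin{lemma}\label{lembad}
For $D$ sufficiently large, each vertex is bad with probability at most $\delta$. Moreover, for every outcome of $W$, every pattern $s$ supported on good vertices satisfies
$\sum_v\xi_v\psi^v(\tau_v(s))\leq2\delta|s|$.
\end{lemma}

\begin{algorithm}[t]
{\bf Input:} Bipartite graph $G$, capacities $(c_v)$, degree parameter $D$\\
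{\bf Output:} Edge set $M'$
\begin{algorithmic}[1]
\State Sample $W$, and determine the overloaded vertices and the bad vertices
\State Create $c_v$ \emph{slots} for each vertex $v$ that is active and not overloaded
\State For each $uv\in E$, join every slot of $u$ to every slot of $v$ by an edge of weight $1/(aDc_uc_v)$
\State Sample a matching $\Lambda$ of the slots from the monomer-dimer distribution~\eqref{eqmd}
\State Return the edges $uv\in E$ such that $u$ and $v$ are good and $\Lambda$ joins a slot of $u$ to a slot of $v$
\end{algorithmic}
\caption{Sampling algorithm for Lemma~\ref{lemcore}.}\label{alg}
\end{algorithm}

The construction is stated as Algorithm~\ref{alg}. Its output respects the capacities, since each slot is matched at most once. The total weight at any slot is at most $(\alpha+\delta)/a\leq1-\delta$. Lemma~\ref{lemmd} therefore applies to the slot graph when $D$ is large.

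\subsection{Bounding the Probabilities}

\begin{proof}[Proof of Lemma~\ref{lemcore}]
We first bound the marginals. Both ends of an edge $uv$ are active and good with probability at least $\alpha^2-2\delta$. In that case, the edges between their slots have total weight $1/(aD)$. For large $D$, Lemma~\ref{lemmd}(i) gives
\[
\PP[uv\in M']\geq\frac{(\alpha^2-2\delta)(1-2\delta)}{(\alpha+2\delta)D},
\]
which is at least $(\alpha-\eps)/D$ when $\delta$ is small.

Now fix $T\subseteq E$ with $\PP[T\subseteq M']>0$. Its degree sequence $s$ is a pattern with $|s|=2|T|$. Let $U$ be the support of $s$, and write $\tau_v=\tau_v(s)$. These quantities are not random. Let $\mathcal E$ be the event that all vertices of $U$ are active and good, which is necessary for $T\subseteq M'$. On $\mathcal E$, no vertex with $\tau_v>0$ is overloaded. Since $\mathcal E$ has positive probability, it follows that $\tau_v\leq(\alpha+\delta)/a<1$ for every $v$.

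Condition on an outcome of $W$ in $\mathcal E$. If $T\subseteq M'$, then $\Lambda$ contains a \emph{lift} of $T$, meaning a matching of slots with one edge for each edge of $T$. There are $\prod_v(c_v)_{s_v}$ lifts, and the edge weights of each have product $(aD)^{-|T|}\prod_vc_v^{-s_v}$. For any lift, the quantity $\tau_i$ of Lemma~\ref{lemmd}(ii) equals $\tau_v$ at every slot $i$ of $v$. A vertex with $\tau_v>0$ has slots exactly when it is active, and then $c_v-s_v$ of them lie outside the lift. Since $a\geq\alpha$, a union bound gives
\begin{equation}\label{eqcond}
\PP[T\subseteq M'\mid W]\leq\Big(\frac{e^\delta}{D}\Big)^{|T|}\prod_v\alpha^{-s_v/2}\,\frac{(c_v)_{s_v}}{c_v^{s_v}}\,\exp\big(W_v\,\omega^v_{s_v}(\tau_v)\big).
\end{equation}
On $\mathcal E$, Lemma~\ref{lembad} gives $\exp\big(4\delta|T|-\sum_v\xi_v\psi^v(\tau_v)\big)\geq1$. Multiply the right side of~\eqref{eqcond} by this factor, and take its expectation over the larger event that all vertices of $U$ are active. The variables $W_v$ are independent, so
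\[
\PP[T\subseteq M']\leq\Big(\frac{e^{5\delta}}{D}\Big)^{|T|}
\prod_{v\in U}e^{h^v_{s_v}(\tau_v)-\beta\psi^v(\tau_v)}
\prod_{v\notin U}\Big(\alpha e^{\omega^v_0(\tau_v)-\beta\psi^v(\tau_v)}+\beta e^{\alpha\psi^v(\tau_v)}\Big).
\]
By Lemma~\ref{lemscalar}, every factor in the two products is at most $1$. Taking $5\delta\leq\eps$ completes the proof.
\end{proof}

\subsection{Small Coalitions}\label{secsmall}

Theorem~\ref{thmupper} uses coalitions of size $\Theta(1/q)$. This order of magnitude is necessary.

\begin{prop}
Fix $k,\ell\geq1$ and $\eps>0$. There are $\gamma,C>0$ such that $\OPT_J\geq(1-\eps)\OPT_1$ whenever $Jq\leq\gamma$ and $n\geq C/q$.
\end{prop}
\begin{proof}
Let $F$ attain $\OPT_1$, let $\delta$ be small, and take $\gamma=\delta^7/6$. Give each reviewer $k$ slots and each paper $\ell$ slots. Join the slots of $r$ to those of $p$ by edges of weight $(1-\delta)F_{rp}/(k\ell)$. Sample $\Lambda$ from~\eqref{eqmd}, and let $M'$ consist of the pairs that it joins. By Lemma~\ref{lemmd}(i), each pair $(r,p)$ has probability at least $(1-3\delta)F_{rp}$.

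A set $T$ of at most $J$ pairs has at most $(k\ell)^{|T|}$ lifts, and each lift has $\tau_i\leq Jq\leq\delta$ for all $i$. In Lemma~\ref{lemmd}(ii), a slot outside the lift contributes $\frac12(\tau_i+\ln(1-\tau_i))\leq0$ to the exponent. Hence $\PP[T\subseteq M']\leq(e^{2\delta}q)^{|T|}$, and Lemma~\ref{lemcomplete} finishes the proof.
\end{proof}

\section{Discussion}

The guarantee of~\cite{jecmen} can be extended from single pairs to all sets of pairs, but for small $q$ this costs a constant fraction of the similarity in the worst case. For equal loads other than $2$ we have found the limiting constant, and disjoint communities attain it.

Our results are asymptotic. The threshold $q_0$ given by the proof is very small, so we make no claim about caps such as $q=1/2$. We also do not handle hard conflicts of interest, pair-dependent caps, or partition constraints. Finally, the approximate sampler guarantees only $q^{|T|}+\zeta$ for a set $T$, although the distribution it approximates is exactly safe.

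Several problems remain open. We have not determined the price for $k=\ell=2$ or for unequal loads. For the loads $(6,3)$ used in the conference experiments of~\cite{jecmen}, our bounds place the asymptotic loss between about $3.1\%$ and $5.3\%$. It would also be interesting to find $\rho_{k,\ell}(q)$ for fixed $q$, and to find the price as a function of $Jq$.

\begin{thebibliography}{99}\small
\bibitem{jecmen} S.~Jecmen, H.~Zhang, R.~Liu, N.~B. Shah, V.~Conitzer, and F.~Fang. Mitigating manipulation in peer review via randomized reviewer assignments. \emph{NeurIPS}, 2020.
\bibitem{littman} M.~L. Littman. Collusion rings threaten the integrity of computer science research. \emph{Communications of the ACM}, 2021.
\bibitem{xu} Y.~E. Xu, S.~Jecmen, Z.~Song, and F.~Fang. A one-size-fits-all approach to improving randomness in paper assignment. \emph{NeurIPS}, 2023.
\bibitem{cui} M.~Cui, C.~Dai, Y.~E. Xu, and F.~Fang. A unified framework for scalable and robust paper assignment. arXiv:2601.14402, 2026.
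\bibitem{boehmer} N.~Boehmer, R.~Bredereck, and A.~Nichterlein. Combating collusion rings is hard but possible. \emph{AAAI}, 2022.
\bibitem{leytonbrown} K.~Leyton-Brown, Mausam, Y.~Nandwani, H.~Zarkoob, C.~Cameron, N.~Newman, and D.~Raghu. Matching papers and reviewers at large conferences. \emph{Artificial Intelligence}, 2024.
\bibitem{gandhi} R.~Gandhi, S.~Khuller, S.~Parthasarathy, and A.~Srinivasan. Dependent rounding and its applications to approximation algorithms. \emph{Journal of the ACM}, 2006.
\bibitem{cvz} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM Journal on Computing}, 2014.
\bibitem{kashaev} D.~Kashaev and R.~Santiago. A simple optimal contention resolution scheme for uniform matroids. \emph{Theoretical Computer Science}, 2023.
\bibitem{nuti} P.~Nuti and J.~Vondr\'ak. Towards an optimal contention resolution scheme for matchings. \emph{IPCO}, 2023.
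\bibitem{aminian} M.~R. Aminian, R.~Niazadeh, and P.~Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.
\bibitem{talagrand} M.~Talagrand. Are many small sets explicitly small? \emph{STOC}, 2010.
\bibitem{fknp} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park. Thresholds versus fractional expectation-thresholds. \emph{Annals of Mathematics}, 2021.
\bibitem{kelly} T.~Kelly, A.~M\"uyesser, and A.~Pokrovskiy. Optimal spread for spanning subgraphs of Dirac hypergraphs. arXiv:2308.08535, 2023.
\bibitem{gurvits} L.~Gurvits. Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation. arXiv:1106.2844, 2011.
\bibitem{csikvari} P.~Csikv\'ari. Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems. \emph{Journal of the European Mathematical Society}, 2017.
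\bibitem{lelarge} M.~Lelarge. Counting matchings in irregular bipartite graphs and random lifts. \emph{SODA}, 2017.
\bibitem{heilmann} O.~J. Heilmann and E.~H. Lieb. Theory of monomer-dimer systems. \emph{Communications in Mathematical Physics}, 1972.
\bibitem{bayati} M.~Bayati, D.~Gamarnik, D.~Katz, C.~Nair, and P.~Tetali. Simple deterministic approximation algorithms for counting matchings. \emph{STOC}, 2007.
\bibitem{bregman} L.~M. Br\'egman. Some properties of nonnegative matrices and their permanents. \emph{Soviet Mathematics Doklady}, 1973.
\bibitem{davies} E.~Davies, M.~Jenssen, W.~Perkins, and B.~Roberts. Independent sets, matchings, and occupancy fractions. \emph{Journal of the London Mathematical Society}, 2017.
\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{bilu} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 2006.
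\bibitem{fiez} T.~Fiez, N.~B. Shah, and L.~Ratliff. A SUPER* algorithm to optimize paper bidding in peer review. \emph{UAI}, 2020.
\bibitem{erdos} P.~Erd\H{o}s and J.~Spencer. Lopsided Lov\'asz local lemma and Latin transversals. \emph{Discrete Applied Mathematics}, 1991.
\bibitem{lu} L.~Lu and L.~Sz\'ekely. Using Lov\'asz local lemma in the space of random injections. \emph{Electronic Journal of Combinatorics}, 2007.
\bibitem{js} M.~Jerrum and A.~Sinclair. Approximating the permanent. \emph{SIAM Journal on Computing}, 1989.
\end{thebibliography}

\appendix
\bigskip
\noindent{\LARGE\bf Appendices}

\section{Proof of Lemma~\ref{lemconst}}\label{appconst}

The integrand in~\eqref{eqf} is increasing in $\alpha$, because $(\alpha-kt)/(\alpha-t)$ is nondecreasing and $\alpha-\ell t$ is increasing. The range of $\sigma$ also grows with $\alpha$. So the admissible values form an interval, which contains its right endpoint by continuity. Increasing $k$ or $\ell$ can only decrease the integrand and shrink the range of $\sigma$, which gives monotonicity in the loads. The value $3/4$ is admissible for $k=\ell=1$, since $3/4-t\leq(1-t)^2$. The value $1$ is never admissible, since the integrand is then $-\ln(1-t)$.

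Now let $k=\ell=b\geq3$. With $\beta=1-\alpha$ and $u=bt$, the integrand is
\begin{equation}\label{eqint}
2\ln\Big(1-\frac{\beta}{1-u}\Big)-\ln\Big(1-\beta-\frac ub\Big).
\end{equation}
For the upper bound, take $\beta=1/(8b)\leq1/24$. Then~\eqref{eqint} is at least $-2\beta/(1-\beta-u)+\beta+u/b$. Its integral over $u\in[0,1/2]$ is therefore at least $\beta\big(\frac32-2\ln\frac{23}{11}\big)>0$, so this $\alpha$ is not admissible.

For the lower bound, take $\alpha=e^{-x}$ with $x=1/(5b)\leq1/15$. Then $\frac{29}{30}x\leq\beta\leq1/15$, so $1/b\leq5.2\beta$. Put $z=1/(1-u)\in[1,1/\beta)$. The expression~\eqref{eqint} is nonpositive when $(1-\beta z)^2\leq1-\beta-(1-1/z)/b$. For this it suffices that
\[
z(2-\beta z)+5.2/z\geq6.2 .
\]
On $[1,2]$, the left side is at least $2\sqrt{5.2\cdot28/15}>6.2$. On $[2,3]$, it is at least $1.8z+5.2/z\geq6.2$. On $[3,6.2]$, it is at least $1.5z+5.2/z>6.2$. For larger $z$, it is at least $z$. So this $\alpha$ is admissible. \qed

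\section{Proof of Lemma~\ref{lemcount}}\label{appcount}

Gurvits's inequality~\cite{gurvits} gives the following. If $A$ is a square $0/1$ matrix, and $B$ is doubly stochastic and vanishes wherever $A$ does, then
\[
\ln\operatorname{per}A\geq\sum_{i,j}\big(-B_{ij}\ln B_{ij}-\phi(B_{ij})\big).
\]
Start from the $n_1\times n_2$ incidence matrix of the partial assignment. Append $n_1-s$ columns and $n_2-s$ rows, with ones against the original rows and columns and zeros in the new corner. The resulting matrix $A$ has permanent $\mu_s\,(n_1-s)!\,(n_2-s)!$.

Let $B$ equal $y$ on the assigned pairs. On the new entries of row $r$, let it equal $(1-y\deg r)/(n_1-s)$. On the new entries of column $p$, let it equal $(1-y\deg p)/(n_2-s)$. With all other entries zero, $B$ is doubly stochastic.

The assigned pairs contribute $m(-y\ln y-\phi(y))$ to the sum. Since $\phi(x)\leq x$, the new columns contribute at least
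\[
(n_1-s)\ln\frac{n_1-s}{e}+\sum_r\phi(y\deg r).
\]
The first term is at least $\ln(n_1-s)!-\ln(en_1)$. The function $\phi$ is concave with $\phi(0)=0$, so $\phi(y\deg r)\geq\frac{\deg r}{k}\phi(ky)$. The second term is thus at least $m\phi(ky)/k$. The new rows are handled in the same way, and cancelling the factorials proves the lemma. \qed

\section{Proof of Lemma~\ref{lemcomplete}}\label{appcomplete}

Keep each pair of $M'$ independently with probability $(1-\eps)e^{-\eps}$. Then remove all pairs of $\lfloor\eps n\rfloor$ uniformly chosen reviewers, and call the result $M_1$. Each pair survives with probability at least $1-3\eps$, and $\PP[T\subseteq M_1]\leq((1-\eps)q)^{|T|}$ for $|T|\leq J$.

Condition on $M_1$, and add $nk-d\ell$ dummy papers of load $1$. The reviewers and the papers now have the same number $A\geq\lfloor\eps n\rfloor$ of unfilled positions. We may assume that $A\geq48k\ell$. Consider a uniform bijection between the two sets of positions. There are two kinds of bad events:
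\begin{itemize}
\item One specified match repeats a pair of $M_1$. This has probability $1/A$, and each position is involved in at most $k\ell$ such events.
\item Two specified matches join the same reviewer to the same paper. This has probability $1/(A(A-1))$, and each position is involved in at most $k\ell A$ such events.
\end{itemize}
The bad events involving any one position thus have total probability at most $3k\ell/A$.

We use the local lemma for random bijections~\cite{erdos,lu}. It applies to events that each specify a set of matches. Suppose that numbers $x_E\in[0,1)$ satisfy $\PP[E]\leq x_E\prod_{E'}(1-x_{E'})$, where $E'$ ranges over the other events sharing a position with $E$. Then all events are avoided with probability at least $\prod_E(1-x_E)$. Here $x_E=2\PP[E]$ works, since an event involves at most four positions and so the product over $E'$ is at least $1-24k\ell/A\geq1/2$. All bad events are therefore avoided with probability at least $\exp(-4\sum_E\PP[E])\geq e^{-12k\ell}$.

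Resample the bijection until this happens. Let $M_2$ be the set of pairs it creates with real papers, so that $M=M_1\cup M_2$ is an assignment. For a set $T$ of $t$ pairs with $1\leq t\leq A$, the bound $(A)_t\geq(A/e)^t$ gives
\[
\PP[T\subseteq M_2\mid M_1]\leq e^{12k\ell}\frac{(k\ell)^t}{(A)_t}\leq\Big(\frac{k\ell e^{12k\ell+1}}{A}\Big)^t\leq(\eps q)^t,
\]
provided that $C$ is large. For $t>A$ the probability is zero. Hence, for $|T|\leq J$,
\[
\PP[T\subseteq M]\leq\sum_{T_1\subseteq T}((1-\eps)q)^{|T_1|}(\eps q)^{|T\setminus T_1|}=q^{|T|}.
\]
So $M$ is $(q,J)$-safe. \qed

\section{Proof of Lemma~\ref{lemmd}}\label{appmd}

Let $H$ be the vertex set and let $\eta=\delta^7/6$. For $B\subseteq H$, let $Z(B)$ be the sum of the weights~\eqref{eqmd} in the subgraph induced by $B$, keeping the original values $m_i$. For $i\in B$, let $P_i^B=Z(B-i)/Z(B)$. Splitting according to the partner of $i$ gives
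\begin{equation}\label{eqP}
1/P_i^B=m_i+\sum_{j\in B-i}y_{ij}P_j^{B-i}.
\end{equation}
We compare these ratios with the minimizer over positive vectors $z$ of
\[
\Phi_B(z)=\sum_{\{i,j\}\subseteq B}y_{ij}z_iz_j+\sum_{i\in B}(m_iz_i-1-\ln z_i).
\]
This function is strictly convex and coercive in the variables $\ln z_i$. So it has a unique minimizer $z^B$, characterized by
\begin{equation}\label{eqz}
1/z_i^B=m_i+\sum_{j\in B-i}y_{ij}z_j^B .
\end{equation}
Write $\Phi(B)$ for the minimum value. By the definition of $m_i$, the vector $z^H$ is all ones, and so $\Phi(H)=-\frac12\sum_i(1-m_i)$. All the numbers $P_i^B$ and $z_i^B$ lie in $(0,1/\delta]$.

\paragraph{Contraction:} Call two positive numbers \emph{$\lambda$-close} if each is at most $1+\lambda$ times the other. Let $\kappa=1-\delta^2$. For a vector $x$ with entries in $(0,1/\delta]$, we have $\sum_jy_{ij}x_j\leq(1-\delta)/\delta$. Since $m_i\geq\delta$, this sum is at most a fraction $\kappa$ of $m_i+\sum_jy_{ij}x_j$. Hence, if two such vectors are $\lambda$-close in every coordinate, the corresponding values of $m_i+\sum_jy_{ij}x_j$ are $\kappa\lambda$-close. We apply this twice.

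First, $z_j^B$ and $z_j^{B-i}$ are $(\delta^3/6)$-close for all $j\in B-i$. To see this, let $\lambda$ be the least number for which all these pairs are $\lambda$-close. Equation~\eqref{eqz} for $z_j^B$ has one more term than the equation for $z_j^{B-i}$. That term is $y_{ij}z_i^B\leq\eta/\delta\leq(\eta/\delta^2)/z_j^{B-i}$. So $\lambda\leq\kappa\lambda+\eta/\delta^2$, which gives $\lambda\leq\eta/\delta^4=\delta^3/6$.

Second, $P_i^B$ and $z_i^B$ are $(\delta/3)$-close. They are equal when $|B|=1$. By induction and the first claim, $P_j^{B-i}$ is $(\delta/3+\delta^3/3)$-close to $z_j^B$. Comparing~\eqref{eqP} with~\eqref{eqz} completes the induction, because $\kappa(\delta/3+\delta^3/3)\leq\delta/3$.

\paragraph{Proof of (i):} The two claims give
\[
\PP[ij\in\Lambda]=y_{ij}P_i^HP_j^{H-i}\geq(1+\delta/3)^{-3}y_{ij}\geq(1-\delta)y_{ij}.
\]
Every ratio $P_i^B$ is at most $1/\delta$. So two distinct edges both lie in $\Lambda$ with probability at most $\delta^{-4}$ times the product of their weights. Bonferroni's inequality now gives (i).

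\paragraph{Proof of (ii):} Evaluate $\Phi_B$ at $z^{B-i}$, extended by the best value of the $i$th coordinate. Since $\min_{x>0}(Ax-1-\ln x)=\ln A$, the second claim and~\eqref{eqP} give
\[
\Phi(B)-\Phi(B-i)\leq\ln\Big(m_i+\sum_{j\in B-i}y_{ij}z_j^{B-i}\Big)\leq-\ln P_i^B+\frac\delta3 .
\]
Removing the $2|\Lambda_0|$ vertices of $I$ one at a time yields
\begin{equation}\label{eqtel}
\ln\frac{Z(H\setminus I)}{Z(H)}\leq\Phi(H\setminus I)-\Phi(H)+\delta|\Lambda_0|.
\end{equation}
The inequalities $z_iz_j\leq(z_i^2+z_j^2)/2$ and $z_i\leq(z_i^2+1)/2$ give
\[
\Phi_{H\setminus I}(z)\leq\sum_{i\notin I}\Big(\frac{(1-\tau_i)z_i^2+m_i}{2}-1-\ln z_i\Big).
\]
Taking $z_i=(1-\tau_i)^{-1/2}$, we obtain
\[
\Phi(H\setminus I)-\Phi(H)\leq\frac12\sum_{i\notin I}\ln(1-\tau_i)+\frac12\sum_{i\in I}(1-m_i).
\]
The last sum equals $\sum_i\tau_i$. Finally, $\PP[\Lambda_0\subseteq\Lambda]=\frac{Z(H\setminus I)}{Z(H)}\prod_{ij\in\Lambda_0}y_{ij}$, so~\eqref{eqtel} proves (ii). \qed

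\section{Proof of Lemma~\ref{lemscalar}}\label{appscalar}

\paragraph{Proof of (i):} If $b=1$, then $c=1$ and the claim follows from the definition of $\psi$. Let $b\geq3$. We first check that
\begin{equation}\label{eqtheta}
\theta\leq\frac1{5b}\leq\frac2{2c-1}-\frac1{2c-3}.
\end{equation}
The first inequality is Lemma~\ref{lemconst}. The second is an equality for $c=3$. For $c\geq4$ it follows from $b\geq(c+1)/2$, since after this substitution it reduces to $2c^2+c-31\geq0$. We also use the standard bound $\ln\frac{j}{j-1}\geq\frac2{2j-1}$ for $j\geq2$. Together with~\eqref{eqtheta}, it gives $\alpha\geq1-1/c$.

Suppose that $\tau\leq1/c$. For $1\leq s<c$,
\[
h_{s+1}(\tau)-h_s(\tau)=\ln(1-s/c)-\tfrac12\ln\big(\alpha(1-\tau)\big)\leq0 .
\]
So $h_s(\tau)\leq h_1(\tau)\leq\beta\psi(\tau)$.

Suppose that $\tau>1/c$. The function $h_s$ is maximized at $s/c$. Write $H_s=h_s(s/c)$. Since $\beta\psi(\tau)\geq H_1$, it suffices to show that $H_{s+1}\leq H_s$. With $j=c-s\in\{1,\dots,c-1\}$, direct substitution gives
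\[
2(H_{s+1}-H_s)=\theta+\ln\frac jc+1+(j-1)\ln\frac{j-1}{j}\leq\theta+\ln\frac jc+\frac1{2j-1}.
\]
The right side is nondecreasing in the integer $j$, because $\ln\frac{j+1}{j}\geq\frac2{2j+1}\geq\frac1{2j-1}-\frac1{2j+1}$. At $j=c-1$ it is at most $\theta-\frac2{2c-1}+\frac1{2c-3}$, which is nonpositive by~\eqref{eqtheta}.

\paragraph{Proof of (ii):} Where $\psi(\tau)=0$, the claim holds because $\omega_0\leq0$. For $\tau\geq1/c$, the function $\psi$ is constant and $\omega_0$ is decreasing. We may therefore assume that $h_1$ has a zero $\tau_0\in(0,1/c)$, and consider only $\tau\in[\tau_0,1/c]$. On this interval $\beta\psi=h_1$, and the left side of (ii) equals
\[
R(\tau)=\sqrt{\alpha(1-\tau)}+\beta X,\qquad\text{where }X=e^{\alpha h_1(\tau)/\beta}.
\]
We know that $R(\tau_0)\leq1$. The derivative is
\[
R'(\tau)=\frac{\alpha(1-c\tau)X-\sqrt{\alpha(1-\tau)}}{2(1-\tau)},
\]
which is negative just to the left of $1/c$, including when $c=1$. So it suffices to bound $R$ at interior critical points.

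At such a point, put $\sigma=\alpha\tau<\alpha/c$. The equation $R'=0$ gives
\[
X=\frac{\sqrt{\alpha-\sigma}}{\alpha-c\sigma},\qquad R=(1-c\sigma)X .
\]
Write $(1-c\sigma)\ln X=\beta\ln X+(\alpha-c\sigma)\ln X$. Substitute the definition of $X$ in the first term and the last display in the second. This gives
\begin{align*}
(1-c\sigma)\ln R={}&\Big(1-\frac c2\Big)\alpha\ln\alpha+\frac{c\sigma}2+\frac c2(\alpha-\sigma)\ln(\alpha-\sigma)\\
&-(\alpha-c\sigma)\ln(\alpha-c\sigma)+(1-c\sigma)\ln(1-c\sigma).
\end{align*}
Now evaluate~\eqref{eqf} using $\int_0^\sigma\ln(A-ct)\,dt=\frac1c[A\ln A-(A-c\sigma)\ln(A-c\sigma)]-\sigma$. The right side above is exactly $\frac c2f_{c,c}(\alpha,\sigma)$. Since $\alpha=\alpha_b\leq\alpha_c$, this is nonpositive by Lemma~\ref{lemconst}. Hence $R\leq1$. \qed

\section{Proof of Lemma~\ref{lembad} and Time Complexity}\label{appbad}

Since $\deg u\leq c_uD$ and $a\geq1/2$, every pattern satisfies
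\begin{equation}\label{eqsum}
\sum_v\tau_v(s)\leq2|s|.
\end{equation}

\paragraph{Bad vertices are rare:} By Hoeffding's inequality, a vertex is overloaded with probability at most $e^{-2\delta^2D}$. A given vertex or one of its neighbors is thus overloaded with probability at most $(2bD+1)e^{-2\delta^2D}$.

Fix a nonzero pattern $s$. We have $\psi^v(x)^2\leq L^2x$, so~\eqref{eqsum} gives $\sum_v\psi^v(\sqrt D\tau_v(s))^2\leq2L^2\sqrt D|s|$. By Hoeffding's inequality again,
\[
\PP[\Gamma(s)>0]\leq\exp\big(-\delta^2\sqrt D\,|s|/L^2\big).
\]
In a graph of maximum degree $\Delta$, a given vertex lies in at most $(e\Delta)^t$ connected sets of size $t$. The graph defining connected patterns has maximum degree at most $(2bD)^2$. So at most $K^t$ connected patterns have a support of size $t$ containing a given vertex, where $K=e(2b)^3D^2$. For large $D$, we have $\exp(-\delta^2\sqrt D/L^2)\leq K^{-2}$. Hence
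\begin{equation}\label{eqwit}
\PP[v\text{ lies in the support of a witness with support size }t]\leq K^{-t}.
\end{equation}
Summing over $t\geq1$ and adding the overload bound gives at most $\delta$ when $D$ is large.

\paragraph{Patterns on good vertices:} Fix $W$. For any pattern and any vertex $v$, the neighbors of $v$ in the support lie in a single connected component of the pattern. Since $\psi^v(0)=0$, the function $\Gamma$ is additive over these components. Therefore $\Gamma\leq0$ on every pattern supported on good vertices.

Let $s$ be such a pattern. Form $s'$ by keeping each coordinate of $s$ independently with probability $1/\sqrt D$ and setting the others to zero. Then $\Gamma(s')\leq0$ always. Expectations below are over $s'$.

Write $\tau_v=\tau_v(s)$ and $Y_v=\sqrt D\,\tau_v(s')$. Every summand of $\tau_v$ is at most $2/D$, so $Y_v$ has mean $\tau_v$ and variance at most $2\tau_v/\sqrt D$. If $\tau_v\geq\theta/2$, the Lipschitz property gives
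\[
\EE|\psi^v(Y_v)-\psi^v(\tau_v)|\leq L\sqrt{2\tau_v}\,D^{-1/4}\leq\frac{2L\tau_v}{\sqrt\theta\,D^{1/4}}.
\]
If $\tau_v<\theta/2$, then $\psi^v(\tau_v)=0$, and Chebyshev's inequality gives
\[
\EE|\psi^v(Y_v)-\psi^v(\tau_v)|\leq L\,\PP[Y_v>\theta]\leq\frac{8L\tau_v}{\theta^2\sqrt D}.
\]
For large $D$, both bounds are at most $\delta\tau_v/2$. Using $|\xi_v|\leq1$, $\EE[\sqrt D|s'|]=|s|$ and~\eqref{eqsum}, we conclude that
\[
\sum_v\xi_v\psi^v(\tau_v)\leq\EE\,\Gamma(s')+\delta|s|+\frac\delta2\sum_v\tau_v\leq2\delta|s|.
\]
This proves Lemma~\ref{lembad}. \qed

\paragraph{Time complexity:} In Theorem~\ref{thmlower}, we have $|V|=O(n+d)$ and $D=O(1/q)=O(n)$. Only two steps of the construction need to be approximated.

The first is finding the witnesses. Let $t_0$ be the least integer with $K^{t_0}\geq2|V|/\zeta$. We enumerate only the connected patterns with support size at most $t_0$. There are at most $2|V|K^{t_0}\leq4K|V|^2/\zeta$ of them, and they can be listed by growing supports one vertex at a time. By~\eqref{eqwit}, a larger witness exists with probability at most $|V|K^{-t_0}\leq\zeta/2$.

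The second is sampling $\Lambda$. The distribution~\eqref{eqmd} weights a matching by the product of the edge activities $y_{ij}/(m_im_j)$, which here lie between $\Omega(1/D)$ and $1$. Jerrum and Sinclair~\cite{js} showed that such a distribution can be sampled to within total variation distance $\zeta/2$ in time polynomial in the size of the graph, $D$, and $\ln(1/\zeta)$. The two errors add up to at most $\zeta$, and all other steps take expected polynomial time.

\end{document}
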